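# The Price of the Inverse: Black-Box Lower Bounds for Free-form Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free-form flows estimate the maximum-likelihood gradient from one random probe and one product with the inverse Jacobian, which they take from a learned decoder. We determine the worst-case cost of not having the inverse when the encoder is a black box offering values and automatic derivatives. The problems we study are well specified, have $P$ parameters and a smooth, strongly convex risk, and ask for KL error $\varepsilon$ below an absolute constant. We construct flows on $\mathbb R^D$ on which the one-probe gradient with the exact inverse needs $O(P/\varepsilon)$ network passes, while every method without the inverse needs $\Omega(PD/\varepsilon)$. This is the cost of forming full Jacobians. The bound covers every decoder trained from scratch and every reconstruction weight, and there is a hard family for every sample size. For conditional flows with Jacobian condition number $\kappa\ge32$ and relative probe variance $R$, the optimal cost without the inverse is $P\min\{D,\kappa R\}/\varepsilon$, up to logarithmic factors.

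## 1 INTRODUCTION

Maximum-likelihood training of a normalizing flow $f_\theta$ requires the gradient of $\log|J_\theta|$, where $J_\theta$ is the Jacobian and $|J_\theta|$ its absolute determinant. For a general network on $\mathbb R^D$, forming the Jacobian takes $D$ passes per sample. Draxler et al. (2024) avoid this in two steps. Their loss $\mathcal L^{f^{-1}}$ estimates the gradient by $v^T(\nabla_\theta J_\theta)J_\theta^{-1}v$ for one random vector $v$, using one pass through $f_\theta$ and one through $f_\theta^{-1}$. Their loss $\mathcal L^g$ then replaces the inverse by a decoder trained on reconstruction. The resulting free-form flow (FFF) needs nothing from the encoder beyond automatic differentiation.

The second step is justified by showing that the two losses have the same critical points when reconstruction is exact. One would like the stronger statement that they also have about the same cost. We show that this is false in the worst case, and that no other black-box method repairs it.

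Hardness of linear systems does not settle the question. A learner need not solve any system accurately. It may use biased gradients, average weak evidence over many samples, or work only on promising samples. The data also help: for a linear flow, each sample $x=J^{-1}z$ is a free product with the inverse. Our construction removes these shortcuts with a residual block whose weight matrix is orthogonal. Under a suitable law for this matrix, the information in each adaptive query has a closed form.

Our results hold for the regular problems of Section 3.1 and for $\varepsilon$ below an absolute constant:

- We separate the two losses by a factor of order $D$. There are unconditional flows on which $\mathcal L^{f^{-1}}$ needs $O(P/\varepsilon)$ passes and every learner without the inverse needs $\Omega(PD/\varepsilon)$. Exact Jacobians attain the latter bound (Theorem 4.3).
- For conditional flows, we find the optimal cost without the inverse up to logarithms. The condition number and the probe variance multiply, until their product reaches $D$ (Theorems 4.1 and 4.2).
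- The same bounds hold if the learner is given a decoder with Jacobian mismatch at most $1-1/\kappa$ in operator norm. Mismatch $1/2$ already matches the guarantee of the exact inverse up to a factor $O(\log 2D)$.

## 2 RELATED WORK

Several methods obtain the inverse Jacobian from the encoder alone. Behrmann et al. (2019) use a power series, Chen et al. (2019) remove its bias by random truncation, and Caterini et al. (2021) use conjugate gradients. Our upper bounds combine these ideas with the analysis of stochastic gradient descent (SGD) by Nemirovski et al. (2009). They serve to show that the lower bounds are nearly tight.

Keller et al. (2021), Sorrenson et al. (2024) and Draxler et al. (2024) learn an inverse instead. The last work bounds the gradient error in terms of the Jacobian mismatch, but does not bound the work needed to make that mismatch small.

The closest lower bounds concern numerical tasks on one matrix. Wimmer et al. (2014) and Meyer et al. (2021) treat trace estimation, and Braverman et al. (2020) treat linear regression. Dereziński et al. (2026) treat linear systems. They also show that estimating $\operatorname{tr}A^{-1}$ to within $5\|A^{-1}\|_F$ takes $\Omega(\kappa\log D)$ matrix-vector products, once $D$ exceeds a sufficiently large power of $\kappa$. Our bounds concern the whole statistical task, whatever the learner chooses to compute. They include the product $\kappa R$ and extend to $\kappa R\approx D$.

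The proofs use several known tools. Averaging a determinant over signs goes back to Godsil and Gutman (1981). Schur complements of Haar matrices and determinant-weighted Haar measures are studied by Neretin (2002). The final step is Assouad's method (see Tsybakov, 2009), with the chain rule for KL divergence used as in bandit lower bounds.

## 3 METHOD

Throughout, $\gamma$ is the standard normal density, $\|\cdot\|$ is the Euclidean or operator norm, and $C$ is an absolute constant that may change from line to line.

### 3.1 Regular Problems

A context $c$ is drawn from a known distribution on a finite set. The encoder $f_\theta(\cdot\mid c)$ is a smooth diffeomorphism of $\mathbb R^D$. It is smooth in $\theta$ near a compact convex set $\Theta\subset\mathbb R^P$, and defines
$$p_\theta(x\mid c)=\gamma(f_\theta(x\mid c))\,|J_\theta|.$$
The flow is *unconditional* if there is only one context. The data follow $q=p_{\theta^*}$ for some $\theta^*\in\Theta$. The risk is
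$$\mathcal E(\theta)=\mathbb E_c\,\mathcal D_{\rm KL}\big(q(\cdot\mid c)\,\|\,p_\theta(\cdot\mid c)\big).$$
We assume that $\mathcal E$ is $C^2$ near $\Theta$ and can be differentiated under the expectation.

Put $X_i=(\nabla_{\theta_i}J_\theta)J_\theta^{-1}$, and fix a sufficiently large absolute constant $A$. For $R\ge1$, a problem is **$R$-regular** if, for some known $\lambda>0$ and all $\theta\in\Theta$,

- **(R1)** $\lambda I\preceq\nabla^2\mathcal E(\theta)\preceq A\lambda I$;
- **(R2)** $\mathbb E_q\|\nabla_\theta\log p_\theta\|^2\le A\lambda P$;
- **(R3)** $\sum_i\mathbb E_q\|X_i\|_F^2\le A\lambda PR$.

The first two conditions make exact maximum likelihood easy. The third bounds the variance added by a Gaussian probe, relative to the bound on the sampling noise. The same norm $\|X_i\|_F$ appears in the error bound of Draxler et al.

We also consider two optional conditions, each imposed for all $\theta\in\Theta$, $x$ and $c$:

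- **(C1)** The singular values of $J_\theta$ lie in $[2/\kappa,2]$.
- **(C2)** The learner is given a decoder whose Jacobian $J_g$ at $f_\theta(x\mid c)$ satisfies $\|J_\theta J_g-I\|\le1-1/\kappa$.

### 3.2 Black-Box Training

In an **encoder pass**, the learner submits any $(\theta,c,x,v)$ with $\theta\in\Theta$. It receives $f_\theta(x\mid c)$, $J_\theta v$, $J_\theta^Tv$, and the derivatives of all three with respect to every parameter. An **inverse pass** does the same for $f_\theta^{-1}$. Passes through the decoder in (C2) are counted in the upper bound and free in the lower bound.

A learner knows $\Theta,\lambda,R,\kappa$ and receives $n$ independent samples $(c,x)$. It makes adaptive passes and outputs $\hat\theta\in\Theta$. It may be randomized, and all other computation is free. It is **$\varepsilon$-accurate** on a class if $\mathbb E\,\mathcal E(\hat\theta)\le\varepsilon$ for every problem in the class. Its **cost** is its worst-case expected number of passes.

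FFF training is a learner without inverse passes, provided the decoder starts with no knowledge of the encoder's internal weights. It uses one encoder pass per sample and probe. The size of the decoder, the work spent on it and the reconstruction weight $\beta$ are unrestricted.

### 3.3 A Hard Family

Fix integers $1\le k\le d\le D$ and a frequency $\omega\ge d$. The encoder acts on $\mathbb R^d=\mathbb R^k\times\mathbb R^{d-k}$ and leaves the other coordinates unchanged. Subscripts $1,2$ refer to these two blocks. Let
$$\delta^2=\frac{k}{2d},\qquad\rho=\sqrt{1-\delta^2},\qquad\Lambda=\operatorname{diag}(\delta I_k,I_{d-k}).$$

There are $M$ equally likely contexts, split into $P$ equal groups. A context in group $i$ depends on $\theta$ only through $t=\theta_i$. Each context has its own independent frozen weights:

- an orthogonal $d\times d$ matrix $O$ with law $\nu$, of density $\det(I-\rho O_{22})$ with respect to Haar measure;
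- a uniform phase $\psi\in[0,2\pi)^k$;
- an offset $\mu\sim\mathcal N(0,L^2I_d)$, with $L$ large.

With $u=x-\mu$, the encoder is
$$f_\theta(x\mid c)=\Lambda\big(u-\varphi_t(Ou)\big),\qquad
\varphi_t(o)=\Big(\frac t\omega\sin(\omega o_1+\psi),\ \rho\,o_2\Big).\tag{1}$$
The sine acts entrywise. For $|t|<1$, the map $\varphi_t$ is a contraction, so (1) is a diffeomorphism. We take $\Theta=[-t_0,t_0]^P$ for a small absolute constant $t_0$. The true parameter is uniform on $\{-\tau,\tau\}^P$, where $\tau\le t_0$.

The parameter changes the density mainly through a feedback loop, which leaves the first block, circulates in the second, and returns. Its effect on the density is of constant order. Each product with $O$, however, reveals only about a $1/d$ share of the information. The offset prevents a sample from serving as a free product with the inverse.

## 4 THEORY

This section states the upper bounds, the nearly matching lower bound, and the separation for unconditional flows. All proofs are in Appendix A.

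### 4.1 Upper Bounds

**Theorem 4.1.** *Let $0<\varepsilon\le1$ and $\kappa\ge1$. On $R$-regular problems there are $\varepsilon$-accurate learners that use $O(PR/\varepsilon)$ samples and have the following costs:*

1. *$O(PR/\varepsilon)$ with inverse passes, by SGD on $\mathcal L^{f^{-1}}$ with one probe;*
2. *$O(PD/\varepsilon)$ with encoder passes only;*
3. *$O(P\kappa R\log(2D)/\varepsilon)$ without inverse passes, if (C1) or (C2) holds.*

In part 3 the decoder serves only as a preconditioner, and the gradient remains unbiased. So the mismatch need not tend to zero with $\varepsilon$.

### 4.2 Lower Bound

**Theorem 4.2.** *There is an absolute constant $c_0>0$ with the following property. Let $D,P,n,R\ge1$, $\kappa\ge32$ and $0<\varepsilon\le c_0$. Suppose a learner with $n$ samples and no inverse passes is $\varepsilon$-accurate on all $R$-regular conditional problems that satisfy both (C1) and (C2). Then its cost is at least*
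$$c_0\,\frac{P\min\{D,\kappa R\}}{\varepsilon\log(2R)}.$$

Up to logarithms, it is therefore optimal either to form the Jacobian or to solve a new linear system for each probe. The bound does not improve with $n$, because the hard family may have many more contexts than samples. In that family, the decoder of (C2) is a fixed linear map. Its Jacobian has the stated accuracy, but its reconstruction error is large.

### 4.3 Unconditional Flows

The context can be stored in one coordinate of the data, at the price of losing control of the condition number.

**Theorem 4.3.** *Let $D\ge2$, $P,n\ge1$ and $0<\varepsilon\le c_0$. Suppose a learner with $n$ samples and only encoder passes is $\varepsilon$-accurate on all $1$-regular unconditional problems. Then its cost is at least $c_0PD/\varepsilon$.*

On this class, with $n\ge CP/\varepsilon$, one probe and the exact inverse cost $O(P/\varepsilon)$. Without the inverse, the optimal cost is $\Theta(PD/\varepsilon)$, with no logarithmic gap. Passing from $\mathcal L^{f^{-1}}$ to $\mathcal L^g$ can thus lose the entire speed-up, even when probe noise is harmless.

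## 5 CONCLUSION

In the black-box model, the inverse can save a factor of order $D$ in training, and no method of learning a decoder recovers this factor on all regular problems. An efficiency guarantee for free-form flows therefore needs further structure, such as a small condition number or a decoder that generalizes between samples.

The results are worst-case statements about the encoder's density. Our encoders have many frozen weights that the learner cannot read, so they do not conflict with the reported performance of FFF. We leave open the logarithmic gap between Theorems 4.1 and 4.2, and the optimal dependence on $\kappa$ for unconditional flows.

# Supplementary Materials

## OVERVIEW

- Appendix A.1 proves the upper bounds.
- Appendix A.2 computes the joint law of a sample and its weights.
- Appendix A.3 shows that the hard family is regular.
- Appendix A.4 bounds the information in one matrix-vector product.
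- Appendices A.5 and A.6 prove the two lower bounds.

## A THEORETICAL CLAIMS

### A.1 Upper Bounds

*Proof of Theorem 4.1.* Suppose a fresh sample yields an unbiased estimate $\hat G$ of $\nabla\mathcal E$ with $\mathbb E\|\hat G\|^2\le G^2$. Run SGD with step size $1/(\lambda j)$ and projection onto $\Theta$. Let $e_j=\mathbb E\|\theta^{(j)}-\theta^*\|^2$. By (R1) and $\nabla\mathcal E(\theta^*)=0$,
$$e_{j+1}\le(1-2/j)\,e_j+G^2/(\lambda j)^2.$$
Induction gives $e_{j+1}\le G^2/(\lambda^2j)$. The expected risk after $T$ steps is therefore at most $AG^2/(2\lambda T)$.

For part 2, $D$ passes give $J=J_\theta$ and its parameter derivatives. They determine the exact per-sample gradient, so $G^2=A\lambda P$.

For part 1, replace $\nabla_{\theta_i}\log|J|=\operatorname{tr}X_i$ by $v^TX_iv$, with $v\sim\mathcal N(0,I)$. This takes two passes and adds variance at most $2\|X_i\|_F^2$. Hence we may take $G^2=3A\lambda PR$.

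For part 3, we first find a matrix $H$ that can be applied in $O(\kappa\log 2D)$ passes and for which $E=I-JH$ has norm at most $1/(4\sqrt D)$.

- Under (C1), a scaled Chebyshev polynomial $r$ of degree $h$ has $r(0)=1$ and $|r|\le2e^{-2h/\kappa}$ on $[4/\kappa^2,4]$. Write $r(s)=1-s\tilde r(s)$ and take $H=J^T\tilde r(JJ^T)$. Then $E=r(JJ^T)$.
- Under (C2), take $H=J_g\sum_{j<h}(I-JJ_g)^j$. Then $E=(I-JJ_g)^h$.

In both cases $h=O(\kappa\log 2D)$ suffices. Draw an integer $j^*\ge0$ with $\Pr(j^*\ge j)=2^{-j}$, and compute
$$w=H\sum_{j=0}^{j^*}(2E)^jv.$$
The expected cost is $O(\kappa\log 2D)$. We have $Jw=Zv$ for $Z=(I-E)\sum_{j\le j^*}(2E)^j$. This matrix satisfies $\mathbb EZ=I$ and $\|Z-I\|\le6\|E\|$, so $\|Z-I\|_F\le3/2$.

Thus $v^T(\nabla_{\theta_i}J)w=v^TX_iZv$ is unbiased for $\operatorname{tr}X_i$. Given $Z$, its mean squared error is at most
$$2\|X_iZ\|_F^2+\big(\operatorname{tr}X_i(Z-I)\big)^2\le15\|X_i\|_F^2.$$
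Hence we may take $G^2=16A\lambda PR$. ∎

### A.2 The Law of a Sample

A *Haar isometry* between two subspaces of equal dimension is a uniformly random linear isometry between them, extended by zero on the orthogonal complement.

**Lemma A.1.** *If $W$ is a Haar isometry and $B_0,B_1,B_2$ are fixed matrices of compatible sizes, then $\mathbb E\det(B_0+B_1WB_2)=\det B_0$.*

*Proof.* Write $W=\sum_je_ja_j^T$, where the $a_j$ form a fixed orthonormal basis of the domain. Multiplying the $e_j$ by independent uniform signs preserves the law of $W$. Each sign multiplies a matrix of rank at most one, so the determinant is affine in that sign. Averaging over the signs removes the terms one at a time. ∎

Since $\det(I-\rho O_{22})>0$, the lemma shows that $\nu$ is a probability measure. Applying it to each cofactor also gives
$$\mathbb E_\nu(I-\rho O_{22})^{-1}=\mathbb E_{\rm Haar}\operatorname{adj}(I-\rho O_{22})=I.\tag{2}$$

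From now on we omit the $D-d$ unchanged coordinates. For a point $x$ in a given context, define
$$y=\omega(Ou)_1+\psi \bmod 2\pi,\qquad\Phi=\operatorname{diag}(\cos y),\qquad\Gamma_t=\operatorname{diag}(t\Phi,\rho I),$$
$$\zeta=\Lambda(I-\Gamma_0O)u,\qquad b(y)=\frac\delta\omega(\sin y,0).$$
Then $\|b\|^2\le k/\omega^2\le1/d$, and
$$f_\theta(x\mid c)=\zeta-t\,b(y),\qquad J=\Lambda(I-\Gamma_tO).\tag{3}$$

**Lemma A.2.** *Draw the weights of one context, and draw $x$ from its flow at parameter $t$. With respect to Haar, uniform and Lebesgue measure, $(O,y,\zeta)$ has density*
$$\det(I-\Gamma_tO)\;\gamma\big(\zeta-t\,b(y)\big).\tag{4}$$
*In particular, $y$ is uniform, and $O$ and $\zeta$ are independent given $y$.*

*Proof.* The density of $(O,\psi,u)$ is
$$\det(I-\Gamma_0O)\cdot\gamma(\zeta-tb)\,\delta^k\det(I-\Gamma_tO).$$
For fixed $(O,u)$, the map $\psi\mapsto y$ preserves the uniform law. For fixed $O$, the map $u\mapsto\zeta$ is linear with determinant $\delta^k\det(I-\Gamma_0O)$. This gives (4). By Lemma A.1, the first factor of (4) has Haar mean one for every $y$. ∎

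### A.3 Regularity

**Lemma A.3.** *For $|t|\le1/2$, all weights and all $x$:*

1. *The singular values of $J$ lie in $[\delta^2/4,2]$.*
2. *$X=(\partial_tJ)J^{-1}$ satisfies $\|X\|\le4$ and $\|X\|_F^2\le16k$.*
3. *$\|J\Lambda/2-I\|\le1-\delta^2/16$.*

*Proof.* For $w\in\mathbb R^d$, put $o=Ow$ and $Q(w)=w^T(I-\Gamma_tO)w$. Since $\|o\|=\|w\|$, the inequality $|ab|\le(a^2+b^2)/2$ gives
$$Q(w)\ge\tfrac{1-|t|}2\big(\|w_1\|^2+\|o_1\|^2\big)+\tfrac{1-\rho}2\big(\|w_2\|^2+\|o_2\|^2\big).$$
As $1-\rho\ge\delta^2/2$, it follows that
$$4Q(w)\ge\|w_1\|^2+\|o_1\|^2+\delta^2\|w_2\|^2.\tag{5}$$

Suppose $Jw=z$. Then $Q(w)=w^T\Lambda^{-1}z\le2\delta^{-1}\sqrt{Q(w)}\,\|z\|$, so $\sqrt{Q(w)}\le2\|z\|/\delta$. By (5),
$$\|w\|\le4\|z\|/\delta^2,\qquad\|o_1\|\le4\|z\|/\delta.$$
The first bound and $\|J\|\le2$ prove part 1. The second proves part 2, because $Xz=-\delta(\Phi o_1,0)$ and $X$ has rank at most $k$.

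For part 3, take $w=\Lambda z$. Since $\|\Gamma_tO\|\le1$, we have $\|Jw\|^2\le\|(I-\Gamma_tO)w\|^2\le2Q(w)$. Also $z^TJw=Q(w)$, which is at least $\delta^2\|z\|^2/4$ by (5). Therefore
$$\|z-Jw/2\|^2\le\|z\|^2-Q(w)/2\le(1-\delta^2/8)\|z\|^2.\qquad∎$$

**Lemma A.4.** *There is an absolute constant $t_0\in(0,1/4]$ with the following property. Let $\tau\le t_0$, and let $M$ be large enough in terms of $k$ and $P$. With probability at least $0.99$ over the weights, every $\theta^*\in\{-\tau,\tau\}^P$ gives a $k$-regular problem with $\lambda=1/(16P)$.*

*Proof.* Put $Y=(I-\rho O_{22})^{-1}$ and $S=O_{11}+\rho O_{12}YO_{21}$. Taking a Schur complement in (3) gives
$$\log p_t(x)=-\tfrac12\|\zeta-tb\|^2+\ell(t)+\text{const},\qquad\ell(t)=\log\det(I-t\Phi S),\tag{6}$$
where the constant does not depend on $t$. Let $\mathbb E_0$ denote expectation over independent $O\sim\nu$ and uniform $y$. By (4), when the true parameter is $t^*$, the pair $(O,y)$ has density $e^{\ell(t^*)}$ with respect to this law.

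*Step 1: curvature at zero.* For $a\in\mathbb R^k$, let $w=YO_{21}a$. Then $O(a,\rho w)=(Sa,w)$, so
$$\|a\|^2-\|Sa\|^2=\delta^2\|w\|^2.$$
Hence $\|S\|\le1$. Sum this identity over an orthonormal basis, and use $O_{21}O_{21}^T\preceq I-\rho^2O_{22}O_{22}^T$:
$$k-\|S\|_F^2\le\delta^2\operatorname{tr}\big[Y(I-\rho^2O_{22}O_{22}^T)Y^T\big]=\delta^2\operatorname{tr}(Y+Y^T-I).$$
By (2), the right side has mean $\delta^2(d-k)\le k/2$. So $\mathbb E_0\|S\|_F^2\ge k/2$.

For any orthogonal $k\times k$ matrix $U$, left multiplication of $O$ by $\operatorname{diag}(U,I)$ preserves $\nu$ and sends $S$ to $US$. The diagonal entries of $\Phi$ are independent, with mean $0$ and variance $1/2$. Therefore
$$-\mathbb E_0\ell''(0)=\mathbb E_0\operatorname{tr}(\Phi S\Phi S)=\tfrac12\sum_j\mathbb E_0S_{jj}^2=\frac{\mathbb E_0\|S\|_F^2}{2k}\ge\frac14.\tag{7}$$

*Step 2: moments of $\ell$.* Replace $S$ by $US$ for an independent Haar matrix $U$, and condition on $\Phi$, $S$ and $\det U$. For complex $|t|\le1/2$,
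$$\ell(t)=-\sum_{j\ge1}\frac{t^j}{j}\operatorname{tr}\big[(\Phi US)^j\big]$$
is $2|t|\sqrt k$-Lipschitz in $U$ for the Frobenius norm.

We use the following concentration inequality (Meckes, 2019, Theorem 5.17). On either component of the orthogonal group in dimension $k\ge3$, a real $L_0$-Lipschitz function exceeds its mean by $r$ with probability at most $\exp(-(k-2)r^2/(24L_0^2))$.

Let $\bar\ell(t)$ be the conditional mean of $\ell(t)$. It follows that $|\ell(t)-\bar\ell(t)|/|t|$ has sub-Gaussian tails with absolute constants. For $k\le2$ this is also true, since the ratio is bounded. Hence the conditional mean of $e^{\ell(t)-\bar\ell(t)}$ is $1+O(|t|)$.

Now repeat the proof of Lemma A.1, using only sign patterns with product one. Only the constant term and the term containing all $k$ signs survive. So the conditional mean of $e^{\ell(t)}$ is
$$1+(-t)^k\det(\Phi US)=1+O(|t|).$$
Dividing, we get $e^{\bar\ell(t)}=1+O(|t|)$ on a disc $|t|\le t_1$ of absolute radius. Since $\bar\ell$ is continuous and $\bar\ell(0)=0$, this gives $\bar\ell(t)=O(|t|)$ once $t_1$ is small enough.

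Consequently $\mathbb E_0e^{4|\ell(t)|}\le C$ on that disc. By Cauchy's formula, $\ell',\ell'',\ell'''$ have fourth moments at most $C$ for $|t|\le t_1/2$.

*Step 3: averaging over the weights.* By Step 2 and Hölder's inequality, $\mathbb E_0[e^{\ell(t^*)}\ell''(t)]$ is bounded by $C$ and is $C$-Lipschitz in $(t^*,t)$ near zero. By (7), there is an absolute $t_0$ such that for $|t|,|t^*|\le t_0$,
$$\tfrac18\le\mathbb E_0\big[e^{\ell(t^*)}\big(\|b\|^2-\ell''(t)\big)\big]\le C.$$
By (6), the middle term is the second derivative of one context's risk, averaged over its weights. The score is $b^T(\zeta-tb)+\ell'(t)$. By (4) and Step 2, its averaged second moment is at most $C$.

*Step 4: fixed weights.* For $|t|\le1/4$, the first three derivatives of $\ell$ are always bounded by $Ck$. So for any fixed weights, the two quantities in Step 3 are bounded by $Ck^2$ and are $Ck^2$-Lipschitz in $t$. These bounds do not depend on $\omega$ or $L$.

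Apply Hoeffding's inequality in each group, for $t^*=\pm\tau$ and for $t$ in a fine grid. For large $M$, with probability at least $0.99$, all group averages are uniformly within $1/16$ of their means. Each group has mass $1/P$, so $\nabla^2\mathcal E$ is diagonal with entries in $[1/(16P),C/P]$. This proves (R1), and (R2) follows from the bound on the score. Lemma A.3 gives (R3). ∎

### A.4 Information in One Product

Fix $y$, and let $O$ have density $\det(I-\Gamma_tO)$ with $t=\pm\tau$. After any adaptive sequence of products with $O$ and $O^T$, the answers amount to the restriction of $O$ to a subspace $V$. Let $\bar O$ be this restriction, extended by zero. Put $V'=\bar OV$ and $m=d-\dim V$.

By linearity, a new product reduces either to $Oa$ for a unit vector $a\perp V$, or to $O^Te$ for a unit vector $e\perp V'$.

**Lemma A.5.** *Let $\tau\le1/4$ and $m\ge1$. Given any history, compare the conditional laws under $t=\tau$ and $t=-\tau$, in either order.*

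1. *The KL divergence of the next answer is at most $C\tau^2/m$.*
2. *There is a query strategy, not depending on the sign of $t$, that reveals all of $O$ with total KL divergence at most $C\tau^2\log(2k)$.*

*Proof.* Under Haar measure, invariance shows that $O-\bar O$ is conditionally a Haar isometry from $V^\perp$ to $V'^\perp$. Apply Lemma A.1 before and after the new answer. The answer $e=Oa$ then has the following density with respect to the uniform law on the unit sphere of $V'^\perp$:
$$\frac{\det\big(I-\Gamma_t(\bar O+ea^T)\big)}{\det(I-\Gamma_t\bar O)}=1-a^TB(t)e,\qquad
B(t)=\Pi_{V^\perp}(I-\Gamma_t\bar O)^{-1}\Gamma_t\,\Pi_{V'^\perp}.\tag{8}$$
Here $\Pi$ denotes orthogonal projection. Both determinants are positive because $\|\Gamma_t\|<1$. For a transposed query, (8) is the density of $a=O^Te$, and the argument below is the same.

The matrix $B(t)$ is analytic on the complex unit disc. We claim that it is a contraction there. For $e\perp V'$, let $w=(I-\Gamma_t\bar O)^{-1}\Gamma_te$, so that $w=\Gamma_t(\bar Ow+e)$. Since $\bar Ow\perp e$,
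$$\|w\|^2\le\|\Pi_Vw\|^2+\|e\|^2.$$
This says that $\|B(t)e\|=\|\Pi_{V^\perp}w\|\le\|e\|$, as claimed. The Schwarz lemma, applied to $(B(t)-B(-t))/2$, now gives
$$\|B(\tau)-B(-\tau)\|\le2\tau.$$

Put $h_\pm=B(\pm\tau)^Ta$. The KL divergence is at most the $\chi^2$ divergence,
$$\mathbb E\,\frac{\big((h_+-h_-)^Te\big)^2}{1-h_\mp^Te},\qquad e\text{ uniform}.$$
The squared numerator has mean at most $3(2\tau)^4/m^2$.

The function $h\mapsto\mathbb E(1-h^Te)^{-2}$ is convex and rotation invariant, so on the unit ball it is largest at $\|h\|=1$. There, $(1-h^Te)/2$ has the law $\mathrm{Beta}(\frac{m-1}2,\frac{m-1}2)$. For $m\ge8$ the maximum is thus $(m-2)/(m-5)\le2$. By Cauchy–Schwarz, the divergence is at most $10\tau^2/m$.

For $m<8$, note that $1-a^TB(t)e$ has nonnegative real part on the disc. By Harnack's inequality, its values at $\pm\tau$ differ by a factor of at most $(1+\tau)^2/(1-\tau)^2$. So the divergence is at most $C\tau^2$. This proves part 1.

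For part 2, use the identity
$$B(\tau)-B(-\tau)=\Pi_{V^\perp}(I-\Gamma_\tau\bar O)^{-1}(\Gamma_\tau-\Gamma_{-\tau})(I-\bar O\Gamma_{-\tau})^{-1}\Pi_{V'^\perp}.$$
This matrix has rank at most $k$. While $m>k$, query a unit vector $a\perp V$ in its left kernel. By (8), the answer has the same law under both signs. Once $m\le k$, use arbitrary new queries. By part 1 and the chain rule, the total divergence is at most $C\tau^2\sum_{m\le k}1/m$. ∎

### A.5 Lower Bound

**Lemma A.6.** *There is an absolute constant $c_1>0$ with the following property. Let $M\ge100n^2$ and let $L$ be large enough. Suppose a learner always makes at most*
$$N\le\frac{c_1Pd}{\tau^2\log(2k)}$$
*encoder passes, and then guesses the signs of $\theta^*$. On the random problem of Section 3.3, its expected fraction of wrong signs is at least $0.38$.*

*Proof.* *Step 1: removing the offsets.* With probability at least $0.99$, the samples have distinct contexts. This event is independent of $\theta^*$ and the weights. Condition on such a list of contexts.

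In a sampled context, $x=\mu+u$, where $\mu$ is independent of $(O,\psi,u)$. Consider instead the experiment in which $x\sim\mathcal N(0,L^2I)$ is independent of $(O,\psi,u)$, and $\mu=x-u$. The total variation distance between the two experiments is at most $\mathbb E\|u\|/L$ per sample. The law of $u$ does not depend on $L$, so the total distance is at most $0.01$ for large $L$.

It therefore suffices to prove an error fraction of $0.4$ in the new experiment. There, the samples and the weights of unsampled contexts are independent of $\theta^*$ and of the sampled triples $(O,y,\zeta)$. We give them to the learner and condition on them. Given $\theta^*$, the sampled triples are independent and have the law (4).

*Step 2: reducing passes to products.* In a context with sample $x$,
$$f_\theta(x+w\mid c)=\zeta+\Lambda(I-\Gamma_0O)w-t\,b\big(y+\omega(Ow)_1\big).$$
Reveal $(y,\zeta)$ at the first pass in this context. Every pass can then be answered from four products: $Ow$, $Ov$, and two products with $O^T$, which give $J^Tv$ and its derivative in $t$.

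As soon as $m\le d/2$, also reveal the rest of $O$ by the strategy in Lemma A.5. The resulting transcript determines everything the learner sees.

*Step 3: counting information.* Let $\mathbb P_\sigma$ be the law of this transcript when $\theta^*=\tau\sigma$. Let $\sigma^i$ be $\sigma$ with sign $i$ reversed, and let $N_i$ count the passes in group $i$.

Given any history, the triples of different contexts remain independent. So only group $i$ contributes to the chain rule for $\mathcal D_{\rm KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^i})$. The contributions are as follows:

- Revealing $(y,\zeta)$ contributes $2\tau^2\mathbb E\|b\|^2\le2\tau^2/d$, by Lemma A.2. This happens at most $N_i$ times.
- A product with $m>d/2$ contributes at most $C\tau^2/d$. There are at most $4N_i$ of these.
- Completing a matrix contributes at most $C\tau^2\log(2k)$. It requires at least $d/2$ earlier products, so it happens at most $8N_i/d$ times.

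Each bound holds conditionally on every history. Hence
$$\mathcal D_{\rm KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^i})\le\frac{C\tau^2\log(2k)}d\,\mathbb E_\sigma N_i.$$

*Step 4: testing.* The probabilities of guessing sign $i$ wrongly under $\sigma$ and under $\sigma^i$ sum to at least $1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^i})$. Average over $\sigma$ and $i$, and use $\sum_iN_i\le N$. By Pinsker's and Jensen's inequalities, the expected error fraction is at least
$$\frac12-\frac12\sqrt{\frac{C\tau^2\log(2k)\,N}{Pd}}.$$
This is at least $0.4$ when $c_1$ is small enough. ∎

*Proof of Theorem 4.2.* Take
$$k=\min\{\lfloor R\rfloor,D\},\qquad d=\min\{D,\lfloor\kappa k/32\rfloor\},\qquad\tau=20\sqrt\varepsilon.$$
Then $k\le d$, $\ d\ge\min\{D,\kappa R\}/128$, and $\delta^2\ge16/\kappa$. Also $\tau\le t_0$ if $c_0$ is small. By Lemma A.3, (C1) holds, and (C2) holds with the decoder $g(z)=\Lambda z/2$. This decoder reveals nothing about the weights or $\theta^*$. Choose $M$ and then $L$ as in Lemmas A.4 and A.6.

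Suppose an $\varepsilon$-accurate learner has cost at most $N/100$, where $N=c_1Pd/(\tau^2\log(2k))$. Stop it before it exceeds $N$ passes, with an arbitrary output. Guess the signs of $\hat\theta$, counting zero as positive. By Lemma A.6, the expected error fraction is at least $0.38$.

The event in Lemma A.4 fails with probability at most $0.01$. On that event, Markov's inequality shows that stopping occurs with probability at most $0.01$. So there is an $R$-regular problem on which the original learner has expected error fraction at least $0.36$.

Each wrong sign gives $|\hat\theta_i-\theta_i^*|\ge\tau$. By (R1),
$$\mathbb E\,\mathcal E(\hat\theta)\ge\frac\lambda2\cdot0.36\,P\tau^2=\frac{0.36\cdot400}{32}\,\varepsilon>\varepsilon,$$
a contradiction. The cost therefore exceeds $N/100$, which is the stated bound. ∎

### A.6 Unconditional Flows

*Proof of Theorem 4.3.* Use the family of Section 3.3 on $\mathbb R^d$, with $k=1$, $d=D-1$ and $\tau=20\sqrt\varepsilon$. Choose $M$ as above. This choice does not depend on $\omega$.

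*Construction.* Partition $\mathbb R$ into $M$ intervals of equal Gaussian mass, one per context. In the interior of each, choose a compact core holding a fraction $1-\eta$ of its mass. Choose smooth functions $\chi,\xi:\mathbb R\to[0,1]$ such that

- $\chi=1$ on the cores;
- $\xi=1$ near the support of $\chi$;
- $\xi=0$ near the endpoints of the intervals, and both functions have compact support.

Take $\omega\ge\max\{d,\sup|\chi'|\}$, and then choose $L$. For $s$ in interval $c$, define
$$F_\theta(s,x)=\big(s,\ (1-\xi(s))\,x+\xi(s)\,f_{\chi(s)\theta}(x\mid c)\big).$$
Where $\xi=1$, the second component is a diffeomorphism in $x$. Elsewhere $\chi=0$, and the second component is affine in $x$ with the invertible matrix
$$\big((1-\xi)I+\xi\Lambda\big)(I-\xi\Gamma_0O).$$
So $F_\theta$ is a smooth diffeomorphism of $\mathbb R^D$, and $s$ is standard normal under every model in the family.

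*Regularity.* On the cores, the model is the conditional one. Off the cores, the second derivative of the risk and the second moment of the score, given $s$, are bounded in absolute value by $C$. This follows from Step 4 of Lemma A.4, since $k=1$. For small $\eta$, the event of that lemma therefore gives (R1) and (R2) with $\lambda=1/(32P)$.

For (R3), note that $\partial_tf=-b$ does not depend on $t$. In an interval of group $i$, the matrix $X_i$ of $F$ is
$$\begin{pmatrix}0&0\\-\chi'\,(I-\chi\theta_iX)\,b&\chi X\end{pmatrix},$$
with $X$ as in Lemma A.3. Its Frobenius norm is at most $C$, because $\|b\|\le1/\omega$. So the problem is $1$-regular.

*Reduction.* Since $f$ is affine in $t$, a pass through $F$ can be computed from one pass through $f$. Given a conditional sample $(c,x)$, draw $s$ from the Gaussian restricted to core $c$. The resulting $n$ samples $(s,x)$ are within total variation $n\eta$ of samples from the unconditional model. Take $n\eta\le0.01$.

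Lemma A.6 now gives an error fraction of at least $0.37$ for learners on $F$ that make at most $N=c_1Pd/(\tau^2\log2)$ passes. As in the proof of Theorem 4.2, a learner of cost at most $N/100$ has error fraction at least $0.35$ on some $1$-regular problem. Its expected risk there is at least $0.35\,\tau^2/64>\varepsilon$. Since $d\ge D/2$, the theorem follows after decreasing $c_0$ if necessary. ∎
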